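# Smaller Violations of Weighted Degree Constraints in Spanning Trees and Survivable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each edge of an undirected graph puts weights on its two end vertices, and that each vertex $v$ can carry total weight $b(v)$. The weights of an edge may be fixed, divisible between its ends, or assignable to one end. Fukunaga and Nagamochi studied the design of cheap networks under these constraints. An $(\alpha,\beta)$-approximate solution costs at most $\alpha$ times the optimum and puts weight at most $\beta b(v)$ on each $v$.

For spanning trees, we give a deterministic polynomial-time $(1,23/8)$-approximation algorithm. The violation factor of Fukunaga and Nagamochi is at least $4$, and later work on matroids gives $3$. For skew supermodular connectivity requirements with non-negative costs and polynomial-time separable cut constraints, we give an $(\alpha,8-\alpha)$-approximation algorithm for every rational $\alpha\in[2,5/2]$. The previous guarantee was $(2,7)$ even for fixed weights. Both results allow all three types of edges and arbitrary bounds $b$.

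## 1 Introduction

Consider an undirected graph $G=(V,E)$, with parallel edges allowed but no loops, in which an edge $e$ puts a weight $w(e,v)\ge0$ on each of its ends $v$. For $F\subseteq E$ and $U\subseteq V$, let $\delta(U;F)$ be the set of edges of $F$ with exactly one end in $U$. The *weighted degree* of $v$ in $F$ is $d_w(v;F)=\sum_{e\in\delta(v;F)}w(e,v)$. We write $\delta(U)$ for $\delta(U;E)$ and $x(F)$ for $\sum_{e\in F}x(e)$.

A function $f:2^V\to\mathbb Z$ is *skew supermodular* if $f(\emptyset)=f(V)=0$ and all $X,Y\subseteq V$ satisfy
$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X-Y)+f(Y-X)\}.$$
An edge set $F$ is *$f$-connected* if $|\delta(U;F)|\ge f(U)$ for all $U$. The following problems are due to Fukunaga and Nagamochi [4]. All numerical inputs are rational.

**Weighted degree bounded survivable network problem** (WDBoundedNetwork)**:** We are given $G$, costs $c\ge0$, a skew supermodular function $f$, bounds $b(v)\ge0$, and a partition of $E$ into three classes.

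- For $e=uv\in E_1$, the weights $w(e,u)$ and $w(e,v)$ are given.
- For $e=uv\in E_2$, we choose non-negative weights with a given sum $\mu(e)$.
- For $e=uv\in E_3$, we put a given weight $\nu(e)$ on one end and $0$ on the other.

The task is to choose an $f$-connected set $F$ and its weights so that $d_w(v;F)\le b(v)$ for all $v$ and $c(F)$ is minimum.

We assume that the inequalities $x(\delta(U))\ge f(U)$ can be separated in polynomial time, as they can for local edge-connectivity. In WDBoundedTree, $F$ must instead be a spanning tree, and costs may have any sign. Problems MinimumWDNetwork and MinimumWDTree have no costs or bounds, and ask to minimize $\max_v d_w(v;F)$.

An *$(\alpha,\beta)$-approximation algorithm* either reports correctly that the instance is infeasible, or returns a solution of cost at most $\alpha$ times the optimum with $d_w(v;F)\le\beta b(v)$ for all $v$. Let $\theta$ be the largest ratio between the bounds at the two ends of an edge of $E_2$, with $\theta=0$ if $E_2=\emptyset$. Let $\kappa\in\{0,1\}$ indicate whether $E_3\neq\emptyset$. Our results are as follows.

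| Problem | Ratio in [4] | This paper |
|---|---|---|
| WDBoundedTree | $(1,\,4+3\theta+\kappa)$ | $(1,\,23/8)$ |
| MinimumWDTree | $4+\kappa$ if $E_2=\emptyset$, else $7+\kappa+\epsilon$ | $23/8$ |
| WDBoundedNetwork | $(2,\,7+5\theta+2\kappa)$ | $(\alpha,\,8-\alpha)$ for $2\le\alpha\le5/2$ |
| MinimumWDNetwork | $7+2\kappa$ if $E_2=\emptyset$, else $12+2\kappa+\epsilon$ | $11/2$ |

The main contribution is the factor below $3$ for trees. The usual method drops a degree constraint once all remaining edges at the vertex fit, and this rule alone cannot beat $3$. We first replace the constraint by the requirement that one of three particular edges be omitted. We also make the tokens of the usual counting argument variables of the linear program. A vertex can then pass tokens to two neighbors, and linear constraints return them exactly when its own inequality becomes tight. The network result comes from a better treatment of $E_2$ and $E_3$ and a sharper version of the counting in [4, 6].

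### Previous Works

For unit weights, Singh and Lau [14] found spanning trees of optimal cost with degrees at most $b(v)+1$, extending the iterative rounding of Jain [6]. For survivable networks of twice the optimal cost, Lau et al. [8] obtained degrees $2b(v)+3$. This was improved to $2b(v)+2$ by Louis and Vishnoi [11]; see also Lau and Zhou [9]. These bounds rely on unit weights.

For general weights, Ghodsi et al. [5] showed that approximating MinimumWDTree within a factor less than $2$ is NP-hard. The best earlier upper bound known to us follows from Linhares, Olver, Swamy and Zenklusen [10, Theorem 9]. They round a fractional matroid base without loss in cost, and if each element lies in at most two knapsack constraints, each constraint is violated by at most twice its largest coefficient. This gives a $(1,3)$-approximation for WDBoundedTree with fixed weights. Ahmadian and Friggstad [1] had proved the same additive bound for independent sets. Pan and Goemans [13] obtained smaller violations for demand matching, which has no matroid constraint.

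Nutov [12] treated weighted degrees in directed networks. We know of no earlier improvement of [4] for undirected survivable networks with general weights.

Our analysis for trees starts from the fractional token argument of Bansal, Khandekar and Nagarajan [2] and Király, Lau and Singh [7]. Constraints are also strengthened during rounding in [10]. The idea of letting several nearly exhausted constraints cooperate appears, in another form, in Bukh's improvement of the Beck–Fiala theorem [3].

### Organization

Section 2 treats spanning trees and ends with an example on which dropping constraints stops at factor $3$. Section 3 treats survivable networks. Section 4 contains closing remarks.

## 2 Spanning Trees with Weighted Degree Constraints

We first remove the distinction between the edge classes. For $e=uv$, consider the weight pairs permitted by its class that satisfy $w(e,u)\le b(u)$ and $w(e,v)\le b(v)$. Call the extreme points of their convex hull the *modes* of $e$. There are at most two modes, and each is a permitted pair. Every pair used in a feasible solution is a convex combination of modes.

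Delete the edges without modes, and divide all weights at $v$ by $b(v)$. If $b(v)=0$, these weights are already zero and are left unchanged. Now all weights lie in $[0,1]$, and we may take all bounds to be $1$. This normalization is used in Section 3 as well.

For trees, replace each edge by one parallel copy per mode. Also attach a new leaf to each original vertex $v$ by an edge $p_v$ with zero cost and zero weights. Let $\mathrm{ST}(G)$ be the spanning tree polytope of the resulting graph. Every feasible solution yields a point $x\in\mathrm{ST}(G)$ of the same cost such that
$$\sum_{e\in\delta(v)}w(e,v)x(e)\le1\tag{1}$$
for all $v$. Throughout this section, $z(e)$ stands for $1-x(e)$.

A *key* of $v$ is a triple $(e_1,e_2,e_3)$ of distinct edges at $v$ such that every spanning tree $T$ omitting at least one of them has $d_w(v;T)\le23/8$.

**Lemma 1.** *Let $x\in\mathrm{ST}(G)$ satisfy (1) at $v$. If $z(\delta(v))\le23/8$ and $d_w(v;E)>23/8$, then we can find a key of $v$ with*
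$$x(e_1)+x(e_2)+\tfrac78x(e_3)\le1.$$

*Proof.* Write $w(e)$ for $w(e,v)$. Put $\Delta=d_w(v;E)-23/8>0$, $Q=\{e\in\delta(v)\mid w(e)\ge\Delta\}$ and $R=\delta(v)-Q$. By (1),
$$\sum_{e\in\delta(v)}w(e)z(e)\ge\tfrac{15}8+\Delta.\tag{2}$$
The left side is at most $23/8$, so $\Delta\le1$. If $z(R)>1$, the left side would be strictly less than
$$z(Q)+\Delta z(R)\le\tfrac{23}8-(1-\Delta)z(R)\le\tfrac{15}8+\Delta.$$
Hence $z(R)\le1$, and (2) gives $\sum_{e\in Q}w(e)z(e)\ge15/8$. In particular $|Q|\ge2$.

Note that $p_v\notin Q$. Let $e_1,e_2,e_3$ be the three edges of $Q\cup\{p_v\}$ with the smallest $x$-values, in non-decreasing order, and put $\tau=x(e_3)$. Since $\tau z(e)-(1-\tau)x(e)=\tau-x(e)$, we have
$$\tfrac{15}8\tau-(1-\tau)\le\sum_{e\in Q}w(e)(\tau-x(e))\le2\tau-x(e_1)-x(e_2).$$
This is the required inequality. Every spanning tree contains $p_v$, so a tree omitting some $e_i$ omits an edge of $Q$. Its weighted degree at $v$ is then at most $d_w(v;E)-\Delta=23/8$. □

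During the algorithm, every vertex is *loaded*, *weak*, a *pivot*, *safe* or *finished*. A vertex in one of the middle three states has a key $(e_1,e_2,e_3)$. Let $I$ denote the current graph together with the states and keys.

The polytope $\mathrm{P_T}(I)$ has variables $x\in\mathrm{ST}(G)$ and a *share* $y(e,v)$ for each end $v$ of each edge $e$. The shares satisfy
$$y(e,u)\ge0,\quad y(e,v)\ge0,\quad y(e,u)+y(e,v)\le2z(e)\qquad(e=uv\in E).\tag{3}$$
In addition, each vertex $v$ imposes the constraints below, where $x_i=x(e_i)$ and $y_i=y(e_i,v)$. All shares of $v$ not mentioned in its row are fixed to $0$.

| State | Inequality of $v$ | Shares of $v$ |
|---|---|---|
| loaded | (1) | $y(e,v)=z(e)$ for all $e\in\delta(v)$ |
| weak | $x_1+x_2+\frac78x_3\le1$ | $y_i=z(e_i)$ for $i=1,2,3$ |
| pivot | $x_1+x_2+\frac13x_3\le1$ | $y_1=x_2+\frac23x_3,\ \ y_2=x_1+\frac23x_3,\ \ y_3=z(e_3)$ |
| safe | $y_1+y_2+y_3\ge2$ | $y_1,y_2,y_3$ are not prescribed |
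| finished | none | none |

We call $I$ *proper* if, for every pivot, the other ends of its edges $e_1$ and $e_2$ are safe or finished.

Fix $(x,y)\in\mathrm{P_T}(I)$ and a weak vertex $v$. List its key as $g_1,g_2,g_3$ in non-decreasing order of $x$, breaking ties by a fixed order, and put $m(v)=x(g_3)$. Moving the coefficient $7/8$ to the largest value preserves the inequality of $v$, so $x(g_1)+x(g_2)+\frac78m(v)\le1$. Consequently,
$$z(g_1)\ge x(g_2)+\tfrac78m(v),\qquad z(g_2)\ge x(g_1)+\tfrac78m(v),\qquad\sum_{i=1}^3z(g_i)\ge2-\tfrac18m(v).\tag{4}$$

We use four operations at a point $(x,y)$.

- **(a)** If $x(e)=0$, delete $e$ and declare finished every vertex whose key contains $e$.
- **(b)** Let $v$ be loaded with $z(\delta(v))\le23/8$. If $d_w(v;E)\le23/8$, declare it finished. Otherwise make it weak, with the key from Lemma 1.
- **(c)** If the inequality of a pivot is tight, make it safe.
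- **(d)** Let $v$ be weak, and let $u_j$ be the other end of $g_j$. Suppose that for both $j=1,2$, the key of $u_j$ contains $g_j$, and $u_j$ is either safe or weak with $m(u_j)\le\frac53m(v)$. Make $v$ a pivot with key $(g_1,g_2,g_3)$, and make $u_1$ and $u_2$ safe. We allow $u_1=u_2$.

We say that $\mathrm{P_T}(I)$ is *reducible* if some operation applies at each of its extreme points.

**Algorithm for problem WDBoundedTree**

**Input:** An instance of WDBoundedTree.

**Output:** A spanning tree with its weights, or "INFEASIBLE".

**Step 1:** Transform the graph as above. Declare the original vertices loaded and the new leaves finished. If $\mathrm{P_T}(I)$ is empty, report "INFEASIBLE" and stop.

**Step 2:** Find an extreme point $(x,y)$ of $\mathrm{P_T}(I)$ minimizing $c^Tx$.

**Step 3:** If all vertices are finished, return the tree represented by $x$, without the edges $p_v$. Otherwise perform one applicable operation and go to Step 2.

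**Theorem 1.** *Suppose that $\mathrm{P_T}(I)$ is reducible whenever $I$ is proper and has an unfinished vertex. Then the algorithm is a $(1,23/8)$-approximation algorithm, and it solves $O(|V|+|E|)$ linear programs.*

*Proof.* The initial polytope projects onto the set of $x\in\mathrm{ST}(G)$ satisfying (1). Hence it is a relaxation of the instance.

We show that after each operation, $x$ remains feasible with suitable shares. For (a) and (b), set the shares that are no longer used to zero. For (c), observe that the shares of a pivot sum to $1+x_1+x_2+\frac13x_3$, which equals $2$ when its inequality is tight.

For (d), the pivot inequality follows from $x(g_1)+x(g_2)+\frac78m(v)\le1$. By (4), the share of $v$ on each of $g_1,g_2$ decreases by at least
$$\left(\tfrac78-\tfrac23\right)m(v)=\tfrac5{24}m(v).$$
Add the amount released on $g_j$ to $y(g_j,u_j)$. This preserves (3), and it preserves the inequality of $u_j$ if $u_j$ was safe. If $u_j$ was weak, then by (4) its shares now sum to at least $2-\frac18m(u_j)+\frac5{24}m(v)\ge2$.

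Thus the polytope stays non-empty and its optimum never increases. Pivots are created only by (d), and a safe vertex can change only to finished, so $I$ stays proper. Each operation deletes an edge or moves a vertex to a later row of the table, which bounds the number of iterations.

At the end the polytope is $\mathrm{ST}(G)\times\{0\}$, so $x$ represents a spanning tree. Its cost is at most the initial optimum. An original vertex becomes finished only when its remaining edges weigh at most $23/8$ in total, or when an edge of its key is deleted. In both cases its final weighted degree is at most $23/8$. □

The next reduction is the binary search of [4], with an observation that removes the error $\epsilon$.

**Theorem 2.** *A polynomial-time $(\alpha,\beta)$-approximation algorithm for WDBoundedTree yields a polynomial-time $\beta$-approximation algorithm for MinimumWDTree. The same holds for the two network problems.*

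*Proof.* Scale the input weights to integers, and let $W$ be their sum. Fix $F$ and the weights on $F\cap E_3$, and let $\ell(v)$ be the weight put on $v$ by $F-E_2$. By the max-flow min-cut theorem, the best division of the weights on $F\cap E_2$ has maximum weighted degree
$$\max_{\emptyset\ne U\subseteq V}\ \frac1{|U|}\Big(\sum_{v\in U}\ell(v)+\sum_{e=uv\in F\cap E_2:\ u,v\in U}\mu(e)\Big).$$
Hence the optimum OPT is a multiple of $1/|V|!$ in $[0,W]$.

Run a binary search over these multiples $r$, calling the algorithm with $b\equiv r$ and $c\equiv0$. No $r\ge\mathrm{OPT}$ is rejected. After polynomially many calls, we obtain an accepted value that is zero or whose predecessor is rejected. This value is at most OPT. □

It remains to prove reducibility. The first lemma is standard.

**Lemma 2.** *Let $x\in\mathrm{ST}(G)$ be positive on all edges. Let $\mathcal D$ be the linear space of vectors $d$ such that $x\pm\epsilon d\in\mathrm{ST}(G)$ for some $\epsilon>0$. Then $\dim\mathcal D\ge z(E)$. Every $d\in\mathcal D$ has $d(E)=0$, and $d(e)=0$ whenever $z(e)=0$.*

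*Proof.* By uncrossing [14], the tight constraints of $\mathrm{ST}(G)$ are spanned by the subtour constraints of a laminar family of vertex sets of size at least two. Such a family has at most $|V|-1=x(E)$ members, so $\dim\mathcal D\ge|E|-x(E)=z(E)$. The remaining assertions hold because $x(E)=|V|-1$ and $x(e)\le1$ throughout $\mathrm{ST}(G)$. □

**Lemma 3.** *Suppose that no operation applies at $(x,y)\in\mathrm{P_T}(I)$. Let $K$ be the set of unfinished vertices whose inequalities are tight. Then $|K|\le z(E)$. If equality holds, then all vertices of $K$ are safe, and on every edge $e$ the shares of the ends in $K$ sum to $2z(e)$.*

*Proof.* Place $2z(e)$ tokens on each edge $e$, and let each end $v\in K$ take $y(e,v)$ of them. Since (c) does not apply, $K$ contains no pivot. A safe vertex of $K$ receives exactly $2$ tokens. A loaded vertex of $K$ receives more than $23/8$, since (b) does not apply. A weak vertex $v\in K$ receives at least $2-m(v)/8$ by (4), and its tight inequality gives
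$$8/23\le m(v)\le1.\tag{5}$$
We now make up the shortage of the weak vertices.

For a weak $v\in K$ and $j\in\{1,2\}$, call $g_j$ *linked at $v$* if its other end is a safe or weak vertex of $K$ whose key contains $g_j$. Call $v$ a *root* if one of $g_1,g_2$ is not linked at $v$.

For each root $v$, choose such an unlinked edge $g=uv$. Either $u$ is a loaded vertex of $K$ and took $z(g)$ tokens from $g$, or $u$ took nothing and $z(g)$ tokens remain on $g$. In both cases, move $3/10$ of these $z(g)$ tokens to $v$. By (4), the root gains at least $\frac{21}{80}m(v)$. Every loaded vertex of $K$ keeps more than $\frac7{10}\cdot\frac{23}8>2$ tokens.

Next let $v\in K$ be weak and not a root. Since (d) does not apply, one of $g_1,g_2$ leads to a weak vertex $u\in K$ with $m(u)>\frac53m(v)$. Choose one such edge $g$, and call $u$ the *parent* of $v$. The edge $g$ belongs to the key of $u$, and $x(g)\le m(v)<m(u)$. So it is one of the first two edges in the sorted key of $u$, and it is linked at $u$.

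Every $u$ has at most one child. Indeed, one of its first two edges is unlinked if $u$ is a root, and otherwise one of them leads to its own parent. The weak vertices of $K$ therefore form disjoint paths, each starting at a root, along which $m$ decreases by a factor greater than $5/3$ at each step.

By (5) and $(5/3)^3>23/8$, each path has at most three vertices. The total shortage on the path with root $v$ is thus at most
$$\tfrac18\left(1+\tfrac35+\tfrac9{25}\right)m(v)=\tfrac{49}{200}m(v)<\tfrac{21}{80}m(v).$$
So each path holds strictly more than two tokens per vertex.

It follows that $2z(E)\ge2|K|$. Equality excludes loaded and weak vertices from $K$, and it requires that no tokens remain on edges. □

**Theorem 3.** *If $I$ is proper and has an unfinished vertex, then $\mathrm{P_T}(I)$ is reducible.*

*Proof.* Suppose that no operation applies at an extreme point $(x,y)$. Then $x>0$. Also $z(E)>0$: otherwise $x\equiv1$ and $y\equiv0$, which violates the inequality of any weak, pivot or safe vertex, and makes (b) applicable to any loaded vertex.

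We first express all shares as affine functions of a variable point $x'$, writing $z'=1-x'$. The table does this for all shares except those of safe vertices on their keys. For a safe vertex $u$ and an edge $e=uv$ of its key, define
$$\rho_{e,u}(x')=\begin{cases}2z'(e)&\text{if $v$ is safe},\\2z'(e)-y'(e,v)&\text{otherwise},\end{cases}$$
where $y'(e,v)$ is given by the table. By (3), there is $\lambda_{e,u}\in[0,1]$ with $y(e,u)=\lambda_{e,u}\rho_{e,u}(x)$. We take $\lambda_{e,u}=0$ if $\rho_{e,u}(x)=0$. Set $y'(e,u)=\lambda_{e,u}\rho_{e,u}(x')$. Then $y'=y$ when $x'=x$.

We claim that $(x',y')$ satisfies (3) whenever $x'\in\mathrm{ST}(G)$ satisfies the pivot inequalities. Every prescribed share lies in $[0,z'(e)]$, except those of a pivot on $e_1$ and $e_2$. For these,
$$0\le x'_2+\tfrac23x'_3\le2\left(x'_2+\tfrac13x'_3\right)\le2z'(e_1),$$
and symmetrically for $e_2$. Since $I$ is proper, the other ends of these edges are safe or finished. This proves (3) on edges whose shares are both prescribed, and shows that $\rho_{e,u}(x')\ge0$. On an edge with exactly one unprescribed share, (3) follows from the definition of $\rho$. If both shares are unprescribed, it follows from $\lambda_{e,u}+\lambda_{e,v}\le1$.

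The left side of each vertex inequality is now an affine function of $x'$. Let $\mathcal D$ and $K$ be as in Lemmas 2 and 3. It suffices to find a non-zero $d\in\mathcal D$ along which the functions of all vertices in $K$ are constant. For small $\epsilon$, the points $x'=x\pm\epsilon d$ then give two distinct points of $\mathrm{P_T}(I)$ with midpoint $(x,y)$, a contradiction.

If $|K|<z(E)$, such a vector exists by Lemma 2. Otherwise equality holds in Lemma 3. We show that in this case, for every edge $e$ and every $x'\in x+\mathcal D$, the shares $y'$ of the ends of $e$ in $K$ sum to $2z'(e)$.

- If $z(e)=0$, then $z'(e)=0$ and all coefficients $\lambda_{e,u}$ vanish.
- If $z(e)>0$, then every end outside $K$ has share zero at $x$. The formulas in the table are positive at $x$ on this edge, so such an end has share zero for all $x'$. The coefficients $\lambda_{e,u}$ of the ends in $K$ therefore multiply $2z'(e)$, and they sum to $1$.

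Hence the functions of the vertices in $K$ sum to $2z'(E)$, which is constant on $x+\mathcal D$. They impose at most $|K|-1<\dim\mathcal D$ independent conditions, and again $d$ exists. □

**Corollary 1.** *WDBoundedTree is $(1,23/8)$-approximable, and MinimumWDTree is $23/8$-approximable, in deterministic polynomial time.*

*Proof.* Combine Theorems 1, 2 and 3. Each linear program adds polynomially many constraints to $\mathrm{ST}(G)$, with coefficients that are constants or normalized weights. An optimal extreme point can therefore be found in polynomial time. □

The following example shows why deleting zero edges and dropping constraints is not enough. Take a cycle $v_1,\dots,v_n$ with $n\ge4$ even and edges $e_i=v_iv_{i+1}$. Join the odd vertices to one hub and the even vertices to another. Let $w(e_i,v_i)=1$ and $w(e_i,v_{i+1})=1-1/n$. Give each spoke weight $(1-1/n)^2$ at its cycle vertex and $0$ at its hub.

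The vector equal to $1$ on the spokes and $1/n$ on the cycle lies in $\mathrm{ST}(G)$ and makes (1) tight at every $v_i$. These equations determine the values on the cycle, so the vector is an extreme point of the relaxation. No edge has value zero, and the edges at each $v_i$ weigh more than $3-3/n$ in total.

## 3 Survivable Networks with Weighted Degree Constraints

Fix a rational $\alpha\in[2,5/2]$, and normalize the instance as at the beginning of Section 2. Here an edge must not be used twice, so we keep its modes together.

In this section, $I$ consists of the set $E$ of undecided edges, the set $F$ of selected edges, the remaining modes $M(e)$ of each $e\in E\cup F$, and a set $A$ of constrained vertices. There is a variable $x(\sigma)\ge0$ for each mode $\sigma$ of each edge, and we put $x(e)=\sum_{\sigma\in M(e)}x(\sigma)$. The polytope $\mathrm{P_N}(I)$ is defined by
$$\begin{aligned}
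x(e)&\le1&&(e\in E),\\
x(e)&=1/\alpha&&(e\in F),\\
x(\delta(U))&\ge f(U)-|\delta(U;F)|&&(U\subseteq V),\\
\sum_{e\in\delta(v;E\cup F)}\ \sum_{\sigma\in M(e)}w(\sigma,v)x(\sigma)&\le1&&(v\in A).
\end{aligned}$$
Note that $\delta(U)$ contains only undecided edges, and that the mode of a selected edge may still be open.

Let $t(v)$ be $|\delta(v)|$ plus the number of edges of $E\cup F$ at $v$ that have two modes. Put $D(v)=x(\delta(v))$. We call $\mathrm{P_N}(I)$ *reducible* if each extreme point satisfies at least one of the following conditions.

- **(a)** Some mode $\sigma$ has $x(\sigma)=0$.
- **(b)** Some $e\in E$ has $x(e)\ge1/\alpha$.
- **(c)** Some $v\in A$ has $t(v)-\alpha D(v)\le8-2\alpha$.

**Algorithm for problem WDBoundedNetwork**

**Input:** An instance of WDBoundedNetwork and the parameter $\alpha$.

**Output:** An $f$-connected edge set with its weights, or "INFEASIBLE".

**Step 1:** Compute the modes, and start with $A=V$ and $F=\emptyset$. If $\mathrm{P_N}(I)$ is empty, report "INFEASIBLE" and stop.

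**Step 2:** If $E=A=\emptyset$, return $F$, using any remaining mode of each edge. Otherwise find an extreme point $x$ minimizing $\sum_{e\in E}c(e)x(e)$.

**Step 3:** Use the first condition that holds. For (a), delete $\sigma$, and delete its edge if no mode remains. For (b), move $e$ from $E$ to $F$. For (c), remove $v$ from $A$. Go to Step 2.

**Theorem 4.** *Suppose that $\mathrm{P_N}(I)$ is reducible whenever $E$ or $A$ is non-empty. Then the algorithm is an $(\alpha,8-\alpha)$-approximation algorithm, and it solves $O(|V|+|E|)$ linear programs.*

*Proof.* The initial program is a relaxation, because feasible weight pairs are convex combinations of modes. The bound on the number of iterations is immediate.

In cases (a) and (c), $x$ stays feasible. In case (b), it becomes feasible after the variables of $e$ are scaled down to sum to $1/\alpha$. The optimum then decreases by at least $c(e)x(e)\ge c(e)/\alpha$. Hence $c(F)$ is at most $\alpha$ times the initial optimum. Since the last polytope is non-empty and has $E=\emptyset$, the output is $f$-connected.

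Consider the moment when $v$ leaves $A$. All undecided edges then have $x(e)<1/\alpha$. The final weight put on $v$ by an edge $e$ at $v$ is at most

- $\alpha w(\sigma,v)x(\sigma)$, if $e\in F$ has the single mode $\sigma$;
- $\alpha w(\sigma,v)x(\sigma)+1-\alpha x(e)$, if $e\in E$ has the single mode $\sigma$;
- $1$, if $e\in F$ has two modes;
- $2-\alpha x(e)$, if $e\in E$ has two modes.

By the constraint at $v$, these bounds sum to at most $\alpha+t(v)-\alpha D(v)\le8-\alpha$. □

We use the following result of Jain [6]. The function $f(U)-|\delta(U;F)|$ is skew supermodular. If $x$ is positive on $E$ and satisfies its cut constraints, then there is a laminar family $\mathcal L$ of tight sets such that the incidence vectors of $\delta(S)$, $S\in\mathcal L$, form a basis of the span of all tight cuts.

Define $t'(v)=t(v)-2$ for $v\in A$, and $t'(v)=t(v)$ otherwise.

**Lemma 4.** *If an extreme point satisfies neither (a) nor (b), then $\sum_{v\in V}t'(v)\le2|\mathcal L|$.*

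*Proof.* Let $n_2$ be the number of edges with two modes. There are $|E|+|F|+n_2$ variables, and the tight constraints have rank at most $|F|+|\mathcal L|+|A|$. Therefore $\sum_vt(v)=2(|E|+n_2)\le2|\mathcal L|+2|A|$. □

**Theorem 5.** *If $E$ or $A$ is non-empty, then $\mathrm{P_N}(I)$ is reducible.*

*Proof.* Suppose that an extreme point $x$ satisfies none of the conditions. Each $v\in A$ has $t(v)-\alpha D(v)>8-2\alpha\ge3$. Hence $t'(v)\ge2$, and
$$t'(v)=2\ \Rightarrow\ D(v)<2-4/\alpha\le2/5,\qquad t'(v)=3\ \Rightarrow\ D(v)<1.\tag{6}$$

For $e\in E$, put $s(e)=1-2x(e)$, so that $0\le1-2/\alpha<s(e)<1$. For $S\in\mathcal L$, the value $x(\delta(S))$ is a positive integer. Thus $|\delta(S)|\ge3$, and $s(\delta(S))$ is a positive integer of the same parity as $|\delta(S)|$. Define
$$\pi(S)=\sum_{v\in S}t'(v)-2\,|\{S'\in\mathcal L\mid S'\subseteq S\}|.$$

We claim that $\pi(S)\ge1$, with equality only if $s(\delta(S))=1$. This contradicts Lemma 4 when $\mathcal L\ne\emptyset$, as we see by summing over the maximal sets. When $\mathcal L=\emptyset$, Lemma 4 is contradicted directly, since $E$ or $A$ is non-empty.

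We prove the claim by induction. The *children* of $S$ are the maximal members of $\mathcal L$ properly contained in $S$, and $S$ *owns* its vertices that lie in no child. Then
$$\pi(S)+2=\sum_{C\text{ child of }S}\pi(C)+\sum_{v\text{ owned by }S}t'(v).\tag{7}$$
We may assume that the right side is at most $3$.

**Case 1: $S$ owns a vertex $v\in A$.** We show that this is impossible. The terms of (7) other than $t'(v)$ sum to at most $1$.

Suppose that $S$ has no child. Then either $t'(v)=3$ and $\delta(S)=\delta(v)$, or $t'(v)=2$ and at most one edge of $\delta(S)$ avoids $v$. In both cases (6) gives $x(\delta(S))<1$, a contradiction.

So $S$ has exactly one child $C$, with $\pi(C)=1$. Moreover $t'(v)=2$, and no other owned vertex meets an undecided edge. Let $B$ be the set of undecided edges between $v$ and $C$. The integer
$$x(\delta(S))-x(\delta(C))=D(v)-2x(B)$$
has absolute value at most $D(v)<1$, so $x(B)=D(v)/2$. Since $\delta(S)\ne\delta(C)$, we have $D(v)>0$.

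By (6), some $e\in B\subseteq\delta(C)$ thus has $x(e)<1-2/\alpha$, that is, $s(e)>4/\alpha-1$. As $\delta(C)$ has at least two further edges,
$$s(\delta(C))>(4/\alpha-1)+2(1-2/\alpha)=1.$$
This contradicts the induction hypothesis.

**Case 2: $S$ owns no vertex of $A$.** This is Jain's argument [6], which we include for completeness. Let $r$ be the number of children, and let $q$ be the number of ends of undecided edges at owned vertices. By (7), $r+q\le\pi(S)+2\le3$.

Suppose first that $r+q\le2$. If $r=0$, then $|\delta(S)|\le2$, which is impossible. If $r=1$, the cuts of $S$ and its child differ in at most one edge. They are distinct and both have integral value, which is also impossible.

If $r=2$ and $q=0$, then (7) shows that some child $C$ has $\pi(C)=1$. Let $C'$ be the other child, and let $B$ be the set of undecided edges between them. The incidence vectors satisfy
$$\chi^{\delta(S)}=\chi^{\delta(C)}+\chi^{\delta(C')}-2\chi^B.$$
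Hence $2x(B)$ and $s(B)$ are integers. Linear independence gives $\emptyset\ne B\subsetneq\delta(C)$, so $0<s(B)<s(\delta(C))=1$, a contradiction.

Therefore $r+q=3$. It follows that $\pi(S)=1$ and that each child $C$ has $\pi(C)=1$, so $s(\delta(C))=1$ and $|\delta(C)|$ is odd. Then $|\delta(S)|\equiv r+q\pmod2$, and $s(\delta(S))$ is odd. Also $s(\delta(S))\le r+q=3$. Equality would force $q=0$ and make $\delta(S)$ the disjoint union of the cuts of the children, contrary to linear independence. Thus $s(\delta(S))=1$. □

**Corollary 2.** *Suppose that the cut constraints of $f$ can be separated in polynomial time. For every rational $\alpha\in[2,5/2]$, WDBoundedNetwork with non-negative costs is $(\alpha,8-\alpha)$-approximable in polynomial time. In particular it is $(2,6)$-approximable, and MinimumWDNetwork is $11/2$-approximable.*

*Proof.* The residual cut constraints are separated by giving the edges of $F$ value $1$. Apply Theorems 4 and 5, and then Theorem 2 with $\alpha=5/2$. □

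## 4 Concluding Remarks

We have shown that spanning trees of optimal cost can be found with a violation factor below $3$, and that divisible and assignable weights need not add to the guarantees for trees or networks.

The analysis in Section 2 uses the spanning tree polytope only through its integrality and Lemma 2. That lemma holds for every matroid base polytope: at a positive point $x$, the tight rank constraints are spanned by a chain of at most $x(E)$ non-empty sets. With coloops in place of the edges $p_v$, the factor $23/8$ therefore extends to matroid bases under knapsack constraints in which each element occurs at most twice.

We do not claim that our constants are optimal. The best ratio for MinimumWDTree lies between $2$ and $23/8$ unless $\mathrm P=\mathrm{NP}$. It would also be interesting to know whether variable shares help for survivable networks.

## References

[1] S. Ahmadian and Z. Friggstad, *Further approximations for demand matching: matroid constraints and minor-closed graphs*, in Proceedings of ICALP, 2017.

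[2] N. Bansal, R. Khandekar, and V. Nagarajan, *Additive guarantees for degree-bounded directed network design*, SIAM Journal on Computing, 39 (2009).

[3] B. Bukh, *An improvement of the Beck–Fiala theorem*, Combinatorics, Probability and Computing, 25 (2016).

[4] T. Fukunaga and H. Nagamochi, *Network design with weighted degree constraints*, Technical Report 2008-005, Department of Applied Mathematics and Physics, Kyoto University, 2008.

[5] M. Ghodsi, H. Mahini, K. Mirjalali, S. Oveis Gharan, A. S. Sayedi R., and M. Zadimoghaddam, *Spanning trees with minimum weighted degrees*, Information Processing Letters, 104 (2007), pp. 113–116.

[6] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

[7] T. Király, L. C. Lau, and M. Singh, *Degree bounded matroids and submodular flows*, Combinatorica, 32 (2012).

[8] L. C. Lau, J. Naor, M. R. Salavatipour, and M. Singh, *Survivable network design with degree or order constraints*, in Proceedings of STOC, 2007, pp. 651–660.

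[9] L. C. Lau and H. Zhou, *A unified algorithm for degree bounded survivable network design*, Mathematical Programming, 154 (2015).

[10] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, *Approximate multi-matroid intersection via iterative refinement*, arXiv:1811.09027, 2018.

[11] A. Louis and N. K. Vishnoi, *Improved algorithm for degree bounded survivable network design problem*, in Proceedings of SWAT, 2010.

[12] Z. Nutov, *Approximating directed weighted-degree constrained networks*, Theoretical Computer Science, 412 (2011).

[13] Y. Pan and M. X. Goemans, *Bicriteria approximation algorithms for demand matching*, arXiv:2608.04223, 2026.

[14] M. Singh and L. C. Lau, *Approximating minimum bounded degree spanning trees to within one of optimal*, in Proceedings of STOC, 2007, pp. 661–670.
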